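\documentclass{amsart}

\usepackage{times}
\usepackage{amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cnt}{cnt}
\DeclareMathOperator{\down}{down}
\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\xcs}{xc*}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[Vertex-Bijective Extensions of Transversal Matroid Polytopes]{Vertex-Bijective Extensions of Transversal Matroid Polytopes Can Require Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Oelze, Vandaele and Weltge found that every $0/1$-polytope of dimension at most four has a minimum size extension that is a $0/1$-polytope and whose vertices are in bijection with the original ones. We ask what the bijection costs when their other requirements are cheap, and show that the cost can be exponential. We construct transversal matroids on $n$ elements whose polytopes are images of bipartite matching polytopes with $O(n^{3/2})$ facets, every vertex being mapped to a vertex, while the smallest vertex-bijective extensions have $2^{\Theta(\sqrt n)}$ facets. For the convex hull of all bipartite graphs on $n+n$ nodes that contain a perfect matching we prove a trade-off: if an extension with $m$ facets maps vertices to vertices, at most $a$ to one, then $\log m\cdot\log(am)=\Omega(n)$.
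\end{abstract}

\maketitle

\section{Introduction}

\noindent
An \emph{extension} of a polytope $P$ is a polytope $Q$ with an affine map $\pi$ such that $\pi(Q)=P$. Its \emph{size} is the number of facets of $Q$, and the least possible size is the \emph{extension complexity} $\xc(P)$. Many small extensions are obtained by attaching a certificate to each feasible solution. For example, a set of nodes on one side of a bipartite graph is independent in the associated transversal matroid if some matching covers it, so the matroid polytope is an image of the bipartite matching polytope. A solution usually has many certificates, and the extension has a vertex for each of them.

Oelze, Vandaele and Weltge~\cite{OVW} determined $\xc(P)$ for all $0/1$-polytopes of dimension at most four. In each case the minimum is attained by what they call a \emph{nice $0/1$-extension}, which means that
\begin{enumerate}
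\item[(i)] all vertices of $Q$ are $0/1$-vectors,
\item[(ii)] $\pi$ maps vertices of $Q$ to vertices of $P$, and
\item[(iii)] no vertex of $P$ is the image of two vertices of $Q$.
\end{enumerate}
They write $\xcs(P)$ for the least size of such an extension. In their constructions the third property is the delicate one. Their bound for unions requires disjoint pieces, and their bound for down-monotone hulls requires an injectivity hypothesis, in both cases only for the sake of (iii). This suggests a question that appears not to have been studied:
\begin{quote}
\emph{If a polytope has a small extension with properties {\upshape(i)} and {\upshape(ii)}, can property {\upshape(iii)} be added at polynomial cost?}
\end{quote}
In the example above, it would suffice to select one matching per independent set so that the convex hull of the selected matchings has few facets. In other models of computation, uniqueness of such certificates is cheap: random weights isolate a perfect matching~\cite{MVV}, and nonuniform nondeterministic logspace can be made unambiguous~\cite{RA}.

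We show that the answer is no, already for this example. There are transversal matroids on $n$ elements whose polytopes $P$ have extensions of size $O(n^{3/2})$ with properties (i) and (ii), but
\[
  \xcs(P)=2^{\Theta(\sqrt n)}.
\]
The lower bound does not use (i). It says that for \emph{every} map $\phi$ from the vertices of $P$ to a real vector space, the convex hull of the points $(x,\phi(x))$ has $2^{\Omega(\sqrt n)}$ facets. Property (iii) alone can be achieved at polynomial cost for these polytopes, so the obstruction lies in the combination of (ii) and (iii).

The bound persists when (iii) is relaxed. Let $U_n\subseteq\R^{n\times n}$ be the convex hull of the $0/1$-matrices with nonzero permanent, that is, of the subgraphs of $K_{n,n}$ that contain a perfect matching. If an extension of $U_n$ of size $m$ satisfies (ii) and has at most $a$ vertices above each vertex of $U_n$, then
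\[
  \log m\cdot\log(am)=\Omega(n).
\]
Thus polynomial size forces $a\ge 2^{\Omega(n/\log n)}$, while the usual extension has $a=n!$. It also follows that the injectivity hypothesis in~\cite{OVW} cannot be removed.

The closest earlier result is due to Pashkovich and Weltge~\cite{PW}. They showed that for almost all heptagons every minimum size extension violates (ii), and asked whether (ii) can always be achieved at polynomial cost. Our question is a different one, since our polytopes do have small extensions with property (ii). For the same reason, our bound cannot come from the slack matrix bounds on $\xc(P)$ that go back to Yannakakis~\cite{Yannakakis} and were used in~\cite{FMPTW,Rothvoss}. Superpolynomial gaps are known for extensions that are required to be symmetric~\cite{KPT}, simple~\cite{KWalter}, or path polytopes of networks~\cite{FP}. Each of these requirements prescribes some structure of $Q$. Properties (ii) and (iii) do not: every polytope satisfies them as an extension of itself.

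Our proof finds a face of $Q$ that approximates a hard stable set polytope, although no face of $P$ does. We hide the hard instance at a random position, an idea also used by Chan, Lee, Raghavendra and Steurer~\cite{CLRS}, and show that an extension with few facets and few vertices per solution cannot anticipate that position. The hardness of the instance is a recent theorem of Pelleriti and Pokutta~\cite{PP}. Apart from textbook facts, it is the only result that we use without proof.

Section~\ref{sec:upper} collects the small extensions of our polytopes. Section~\ref{sec:lower} provides two tools for the lower bound. Section~\ref{sec:results} contains the construction, the main theorem and its consequences.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, and logarithms have base $2$. For a set $X$ we denote its incidence vector by $\chi(X)$, and $x(X)=\sum_{e\in X}x_e$. Graphs have \emph{nodes} and polytopes have \emph{vertices}. For a graph $H$, the convex hull of its stable sets is $\STAB(H)$, and $\alpha(W)$ is the largest size of a stable set contained in the node set $W$. Allowing affine instead of linear maps changes neither $\xc$ nor $\xcs$; see \cite[Remark~1]{OVW}.

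\section{Geometric Upper Bounds}
\label{sec:upper}

\noindent
In this section we show that, for the polytopes of interest, each of the properties (ii) and (iii) is cheap on its own. We measure the failure of (iii) as follows.

\begin{definition}
Let $(Q,\pi)$ be an extension of $P$. Following~\cite{PW}, a vertex of $Q$ is \emph{hidden} if its image is not a vertex of $P$. The \emph{ambiguity} of the extension is the largest number of vertices of $Q$ that are mapped to the same vertex of $P$. The extension is \emph{vertex-bijective} if it has no hidden vertices and ambiguity one.
\end{definition}

\noindent
Every nice $0/1$-extension is vertex-bijective.

\subsection{Matchings}
Let $G$ be a bipartite graph with sides $E$ and $Z$ and edge set $A$. We call the nodes in $E$ \emph{elements} and those in $Z$ \emph{slots}. A set $X\subseteq E$ is \emph{independent} if some matching covers it. These sets form a transversal matroid, and we write $P(G)\subseteq\R^E$ for the convex hull of their incidence vectors. The following two extensions are standard.

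\begin{proposition}
\label{prop:matchings}
The polytopes $P(G)$ and $U_n$ have extensions with properties {\upshape(i)} and {\upshape(ii)} of size at most $|A|+|E|+|Z|$ and $3n^2$, respectively. The latter has ambiguity $n!$.
\end{proposition}

\begin{proof}
The matching polytope of $G$ is described by nonnegativity and one degree constraint per node. Taking the degrees of the elements maps its vertices onto the vertices of $P(G)$.

For $U_n$, take all pairs $(x,y)$ such that $y$ is doubly stochastic and $y_{ij}\le x_{ij}\le1$ for all $i,j$, and project onto $x$. At a vertex, each $x_{ij}$ equals $y_{ij}$ or $1$. If $y$ were the midpoint of two distinct doubly stochastic matrices, we could move $y$ to either of them and let the entries $x_{ij}<1$ follow, so $(x,y)$ would not be a vertex. Hence the vertices are the pairs of a permutation matrix $y$ and a $0/1$-matrix $x\ge y$.
\end{proof}

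\subsection{Circuits}
If hidden vertices are allowed, a canonical matching can be selected by the well-known encoding of Boolean circuits as linear systems; see~\cite{Valiant,Yannakakis}.

\begin{proposition}
\label{prop:circuits}
The polytopes $P(G)$ and $U_n$ have extensions of polynomial size and ambiguity one.
\end{proposition}

\begin{proof}
Write the extension from Proposition~\ref{prop:matchings} in variables $(x,y)$, where $y$ describes the matching. Some circuit of polynomial size computes, from each vertex $x$, a matching $y$ such that $(x,y)$ is feasible. Add a variable for every gate. Impose $z=1-z'$ for a negation, impose $\max\{0,z'+z''-1\}\le z\le\min\{z',z''\}$ for a conjunction, and identify the outputs with $y$. The image does not grow. If $x$ is a vertex, then the values of the circuit are the only feasible values of the other variables. So every vertex has exactly one preimage.
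\end{proof}

\subsection{Faces}
Lower bounds pass from a face to the whole polytope.

\begin{lemma}
\label{lem:face}
If $P$ has an extension without hidden vertices of size at most $m$ and ambiguity at most $a$, then so does every nonempty face of $P$.
\end{lemma}

\begin{proof}
The preimage of a face of $P$ is a face of $Q$. It has at most $m$ facets, and its vertices are vertices of $Q$.
\end{proof}

\begin{lemma}
\label{lem:embed}
If $n\ge 2|E|+|Z|$, then $P(G)$ is affinely isomorphic to a face of $U_n$.
\end{lemma}

\begin{proof}
Let the left side of $K_{n,n}$ contain $E$ and a copy $E''$ of $E$, and let the right side contain $Z$ and a copy $E'$ of $E$. Fix to $1$ the edges of $G$ and all edges between left nodes outside $E$ and right nodes outside $E'$. Leave the edges $ee'$ and $e''e'$ free for $e\in E$, and fix all other edges to $0$. Finally, require that each $e'\in E'$ has degree exactly one. Since degrees are at least one on $U_n$, these equations define a face.

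A graph satisfying them is determined by the set $X$ of those $e$ for which $e''e'$ is present. The edges at $E'$ belong to every perfect matching. After their ends are deleted, the left side consists of $X$ and of nodes adjacent to the entire remaining right side. Hence a perfect matching exists if and only if $X$ is independent. Projection onto the coordinates $e''e'$ is the desired isomorphism.
\end{proof}

\section{Combinatorial Lower Bounds}
\label{sec:lower}

\noindent
We need a counting statement, which will be applied to the facets of an extension, and a hardness statement, which will be applied to one of its faces.

\subsection{Sets That Stick Out in One Element}
For a family $\calS$ of subsets of $[M]$ and a set $N\subseteq[M]$, define
\begin{align*}
  \cnt(\calS,N)&:=|\{S\in\calS: S\subseteq N\}|,\\
  L(\calS,N)&:=\{h\in[M]\setminus N:\text{ no $S\in\calS$ satisfies $S\setminus N=\{h\}$}\}.
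\end{align*}
The next lemma says that these two quantities are rarely large together. It is a weighted relative of the bound for unique disjointness by Kaibel and Weltge~\cite{KWeltge}, and its proof follows their style of induction. The underlying phenomenon goes back to Razborov~\cite{Razborov}.

\begin{lemma}
\label{lem:count}
Every family $\calS$ of subsets of $[M]$ satisfies
\[
  \sum_{N\subseteq[M]}\cnt(\calS,N)\cdot2^{|L(\calS,N)|}\le 3^M.
\]
\end{lemma}

\begin{proof}
We use induction on $M$, the case $M=0$ being clear. Consider the following families on $[M-1]$:
\[
  \calS_0:=\{S\in\calS:M\notin S\},\quad
  \calS_1:=\{S\setminus\{M\}:M\in S\in\calS\},\quad
  \calS_*:=\calS_0\cup\calS_1.
\]
Fix $N\subseteq[M-1]$, and put $n_i:=\cnt(\calS_i,N)$ and $\ell_i:=|L(\calS_i,N)|$ for $i\in\{0,1,*\}$. Then $\ell_*\le\ell_0$ and $n_0,n_1\le n_*$.

We have $\cnt(\calS,N)=n_0$. The set $L(\calS,N)$ consists of $L(\calS_0,N)$ and, exactly if $n_1=0$, of the element $M$. Moreover, $\cnt(\calS,N\cup\{M\})=n_0+n_1$ and $L(\calS,N\cup\{M\})=L(\calS_*,N)$. So the joint contribution of $N$ and $N\cup\{M\}$ to the sum is
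\[
  \begin{cases}
    2n_02^{\ell_0}+n_02^{\ell_*}&\text{if }n_1=0,\\
    n_02^{\ell_0}+(n_0+n_1)2^{\ell_*}&\text{if }n_1>0.
  \end{cases}
\]
In both cases this is at most $2n_02^{\ell_0}+n_*2^{\ell_*}$. Summing over $N$ and applying the induction hypothesis to $\calS_0$ and $\calS_*$ gives the bound $2\cdot3^{M-1}+3^{M-1}$.
\end{proof}

\begin{corollary}
\label{cor:lists}
For any $m\ge1$ families $\calS_1,\dots,\calS_m$ of subsets of $[M]$ there are sets $S\subseteq N\subseteq[M]$ with $|N|\le 5M/6$ such that
\[
  |L(\calS_j,N)|\le\log(8m)\quad\text{for every $j$ with $S\in\calS_j$.}
\]
\end{corollary}

\begin{proof}
Choose one of the $3^M$ pairs $S\subseteq N$ uniformly at random. By Lemma~\ref{lem:count}, the sum of $2^{|L(\calS_j,N)|}$ over all $j$ with $S\in\calS_j$ has expectation at most $m$. So it exceeds $8m$ with probability at most $1/8$. The expectation of $|N|$ is $2M/3$, so $|N|$ exceeds $5M/6$ with probability at most $4/5$. Since $1/8+4/5<1$, some pair avoids both events.
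\end{proof}

\subsection{Almost Stable Sets}
G\"o\"os, Jain and Watson~\cite{GJW} found graphs of bounded degree on $k$ nodes whose stable set polytopes have extension complexity $2^{\Omega(k/\log k)}$. Pelleriti and Pokutta recently removed the logarithm and extended the bound to approximations within any constant factor. We need the factor two.

\begin{theorem}[{\cite[Main Theorem~4]{PP}}]
\label{thm:pp}
There are $\kappa>0$ and a positive integer $D$ such that, for all sufficiently large $k$, some graph $H_k$ on $[k]$ of maximum degree at most $D$ has the following property. If a polytope $R\subseteq\R^k$ contains $\STAB(H_k)$ and satisfies $x(W)\le2\alpha(W)$ for all $x\in R$ and $W\subseteq[k]$, then $\xc(R)\ge2^{\kappa k}$.
\end{theorem}

\noindent
Their theorem is phrased for linear formulations of maximum weight stable set with zero-one weights. An extension of $R$ becomes such a formulation once a preimage is chosen for each stable set. From now on we fix $D$ and the graphs $H_k$. We will use an additive version of the theorem.

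\begin{lemma}
\label{lem:additive}
There are $\gamma>0$ and $k_0\ge1$ such that the following holds for all $k\ge k_0$. Let $R\supseteq\STAB(H_k)$ be the convex hull of the incidence vectors of sets each of which becomes stable after the removal of at most $\gamma k$ nodes. Then $\xc(R)\ge2^{\gamma k}$.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1/2)$ with binary entropy at most $\kappa/2$, so that at most $2^{\kappa k/2}$ subsets of $[k]$ have size at most $\theta k$. Let $\gamma:=\min\{\kappa/2,\theta/(D+1)\}$. Intersect $R$ with the inequalities $x(W)\le\alpha(W)$ for all $|W|\le\theta k$. The result still contains $\STAB(H_k)$. If $|W|>\theta k$, then $\alpha(W)\ge|W|/(D+1)\ge\gamma k$, and hence
\[
  x(W)\le\alpha(W)+\gamma k\le2\alpha(W)\quad\text{for all }x\in R.
\]
Theorem~\ref{thm:pp} now gives $\xc(R)+2^{\kappa k/2}\ge2^{\kappa k}$. For large $k$ this implies $\xc(R)\ge2^{\kappa k/2}$.
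\end{proof}

\section{Construction \& Results}
\label{sec:results}

\subsection{The Matroids}
Let $k\ge k_0$ and $t\ge1$ be integers. Let $\calB$ be the family of all proper subsets of $[D+1]$, including the empty set, and put
\[
  p:=t|\calB|+1,\qquad M:=6p,\qquad r:=D+t\sum_{\beta\in\calB}(D-|\beta|).
\]
We define a bipartite graph $G_{k,t}$. It has one slot for each edge of $H_k$. The \emph{ports} of a node $v\in[k]$ are the slots of the edges at $v$, together with as many private slots as are needed to give $v$ exactly $D$ ports. In addition, each $v$ has a \emph{gadget}. Its slots are a \emph{hub} and $M$ disjoint sets $Z_{v,1},\dots,Z_{v,M}$ of $D$ \emph{leg slots} each. Its elements are
\begin{itemize}
\item a \emph{switch} $e_v$, adjacent only to the hub;
\item for each $h\in[M]$, a \emph{leg} $E_{v,h}$ of $D+1$ elements, numbered by $[D+1]$, each adjacent to the hub and to all slots in $Z_{v,h}$;
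\item $r$ \emph{ballast} elements, each adjacent to all leg slots and all ports of $v$.
\end{itemize}
We write $P_{k,t}:=P(G_{k,t})$. Since $D$ is a constant, $G_{k,t}$ has $\Theta(kt)$ elements, $\Theta(kt)$ slots and $O(kt^2)$ edges.

A leg is \emph{full} in a set $X$ if all its elements belong to $X$. A full leg needs the hub, and so does the switch. More precisely, for every $v\in[k]$ and $S\subseteq[M]$ the inequality
\begin{equation}
\label{eq:hall}
  x_{e_v}+\sum_{h\in S}x(E_{v,h})\le D|S|+1
\end{equation}
is valid for $P_{k,t}$, because the elements on the left have only $D|S|+1$ neighbors.

The following bound will show that the dependence on $k$ in our main theorem is best possible.

\begin{proposition}
\label{prop:program}
We have $\xcs(P_{k,t})\le(D+1)^k\cdot(kt)^{O(1)}$.
\end{proposition}

\begin{proof}
\renewcommand{\qedsymbol}{}See Appendix~\ref{proof:program}.
\end{proof}

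\subsection{The Lower Bound}

\begin{theorem}
\label{thm:main}
There is a constant $c>0$ such that, for all $k\ge k_0$ and $t\ge1$, every extension of $P_{k,t}$ without hidden vertices and of ambiguity less than $2^k$ has size at least $2^{c\min\{k,t\}}$.
\end{theorem}

\noindent
The idea is to freeze all legs of each gadget except for one secret leg, and to look for a face of $Q$ on which each gadget selects either its switch or all of its secret leg. A full secret leg pushes ballast into all ports, which produces stable sets. A gadget that selects neither has a hub to spare. The face can tolerate this only if the vertex of $Q$ has, in effect, reserved the hub for the secret leg. With few facets, a vertex can do so for only a few legs.

\begin{proof}
Let $(Q,\pi)$ be such an extension of $P:=P_{k,t}$, with $m\ge2$ facets and ambiguity $a<2^k$. Put $\lambda:=2^{(D+3)/\gamma}$ and $c:=\min\{\gamma,1/(4\lambda)\}$. If $t+1<\lambda\log(8m)$, then $t<4\lambda\log m$ and hence $m\ge2^{ct}$. So we may assume that
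\begin{equation}
\label{eq:t}
  \frac{\log(8m)}{t+1}\le\frac1\lambda,
\end{equation}
and it suffices to prove $m\ge2^{\gamma k}$.

\smallskip
\noindent\emph{Step 1: Short lists.}
For $v\in[k]$ and $S\subseteq[M]$, let $\Phi_{v,S}$ be the face of $Q$ consisting of all $q$ such that $\pi(q)$ satisfies~\eqref{eq:hall} with equality. For each facet $F$ of $Q$, let
\[
  \calS_{v,F}:=\{S\subseteq[M]:\Phi_{v,S}\subseteq F\}.
\]
For each $v$ we apply Corollary~\ref{cor:lists} to these $m$ families. We obtain sets $S_v\subseteq N_v\subseteq[M]$ with $M-|N_v|\ge p$ such that the sets $L_{v,F}:=L(\calS_{v,F},N_v)$ satisfy
\begin{equation}
\label{eq:short}
  |L_{v,F}|\le\log(8m)\quad\text{for every facet $F$ with $\Phi_{v,S_v}\subseteq F$.}
\end{equation}
Fix a set $Y_v\subseteq[M]\setminus N_v$ of size $p$.

\smallskip
\noindent\emph{Step 2: A family of faces of $P$.}
An \emph{arrangement} $\omega$ consists of maps $\omega_v\colon Y_v\to\calB\cup\{*\}$, $v\in[k]$, each of which takes every value in $\calB$ exactly $t$ times and the value $*$ exactly once. We write $h_v$ for the index with $\omega_v(h_v)=*$ and call $E_{v,h_v}$ the \emph{secret leg}. Let $P_\omega$ be the face of $P$ obtained by fixing all coordinates except those of the switches and the secret legs, as follows:
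\begin{itemize}
\item all ballast elements are selected;
\item for $h\notin Y_v$, exactly the first $D$ elements of $E_{v,h}$ are selected;
\item for $h\in Y_v\setminus\{h_v\}$, exactly the elements of $E_{v,h}$ with numbers in $\omega_v(h)$ are selected.
\end{itemize}
In each gadget the number of elements selected in this way is
\[
  r+D(M-p)+t\sum_{\beta\in\calB}|\beta|=D+D(M-p)+Dt|\calB|=DM.
\]
A \emph{pattern} $\xi$ specifies, for each $v$, whether the switch is selected and which numbers in $[D+1]$ are selected in the secret leg. There are $2^{(D+2)k}$ patterns. Let $X(\omega,\xi)$ be the set of all elements selected by $\omega$ and $\xi$. The vertices of $P_\omega$ are the vectors $\chi(X(\omega,\xi))$ for which $X(\omega,\xi)$ is independent.

We call $v$ \emph{off} in $\xi$ if its switch is selected. Otherwise, we call $v$ \emph{on} if its secret leg is full, and \emph{faulty} if it is not. If $v$ is on, its gadget has $DM+D+1$ selected elements and only $DM+D+1$ neighbors, so every matching covering these elements uses all ports of $v$. Consequently,
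\begin{equation}
\label{eq:stable}
  \text{if $X(\omega,\xi)$ is independent, the nodes that are on form a stable set of $H_k$.}
\end{equation}

Conversely, let $I$ be a stable set of $H_k$. Let $X_I$ be the set $X(\omega,\xi)$ in which the nodes in $I$ are on and all other nodes are off with an empty secret leg. This set is independent. Indeed, every non-secret leg has at most $D$ selected elements, which we match to its own slots. For $v\notin I$, the switch takes the hub and the ballast takes the remaining leg slots. For $v\in I$, the secret leg takes the hub and its own slots, and the ballast takes the remaining leg slots and the $D$ ports.

\smallskip
\noindent\emph{Step 3: A family of faces of $Q$.}
Call a facet $F$ of $Q$ \emph{safe} for $\omega$ if there is a $v$ with $\Phi_{v,S_v}\subseteq F$ and $h_v\notin L_{v,F}$. Let $\Gamma_\omega$ be the set of all $q\in Q$ that lie on every safe facet and satisfy $\pi(q)\in P_\omega$. This is a face of $Q$. We claim that
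\begin{equation}
\label{eq:complete}
  \chi(X_I)\in\pi(\Gamma_\omega)\quad\text{for every stable set $I$ of $H_k$.}
\end{equation}
Let $q\in Q$ be any preimage of $\chi(X_I)$, and let $F$ be safe because of $v$. Every leg with index in $N_v$ has exactly $D$ elements in $X_I$. If $v\notin I$, the switch is selected, so~\eqref{eq:hall} is tight for $S_v\subseteq N_v$, and $q\in\Phi_{v,S_v}\subseteq F$. Now let $v\in I$. Since $h_v$ belongs to neither $N_v$ nor $L_{v,F}$, some $S\in\calS_{v,F}$ satisfies $S\setminus N_v=\{h_v\}$. For this $S$ the left side of~\eqref{eq:hall} equals $D(|S|-1)+D+1$, so $q\in\Phi_{v,S}\subseteq F$. Hence $q\in\Gamma_\omega$, which proves~\eqref{eq:complete}.

\smallskip
\noindent\emph{Step 4: Few faulty nodes.}
Choose $\omega$ uniformly at random. Fix a pattern $\xi$ whose set $J$ of faulty nodes has more than $\gamma k$ members. We bound the probability that some vertex of $\Gamma_\omega$ is mapped to $\chi(X(\omega,\xi))$.

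Condition on the event $X(\omega,\xi)=X$ for a fixed set $X$, which we may assume to be independent. For $v\in J$, the pattern prescribes a set $\beta_v\in\calB$ for the secret leg. Exactly $t+1$ legs with index in $Y_v$ show $\beta_v$ in $X$, and the maps $\omega_v$ compatible with $X$ correspond bijectively to the choices of $h_v$ among these legs. The conditioning constrains each $\omega_v$ separately. Therefore the indices $h_v$, $v\in J$, are conditionally independent, and each is uniform on a set of size $t+1$.

Let $q$ be a vertex of $Q$ with $\pi(q)=\chi(X)$, and let $v\in J$. The switch of $v$ is not in $X$, so the left side of~\eqref{eq:hall} for $S_v$ equals $D|S_v|$. Thus $q\notin\Phi_{v,S_v}$. A proper face is the intersection of the facets containing it, so we can fix a facet $F$, depending only on $q$ and $v$, with $\Phi_{v,S_v}\subseteq F$ and $q\notin F$. If $q\in\Gamma_\omega$, then $F$ is not safe, and hence $h_v\in L_{v,F}$. This must hold for all $v\in J$. By~\eqref{eq:short} and~\eqref{eq:t}, the conditional probability of $q\in\Gamma_\omega$ is therefore at most
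\[
  \Big(\frac{\log(8m)}{t+1}\Big)^{|J|}\le\lambda^{-\gamma k}=2^{-(D+3)k}.
\]
There are at most $a$ choices for $q$. Averaging over $X$ and summing over all patterns with more than $\gamma k$ faulty nodes gives a total probability of at most
\[
  2^{(D+2)k}\cdot a\cdot2^{-(D+3)k}<1.
\]
So we can fix an arrangement $\omega$ such that no vertex of $\Gamma_\omega$ is mapped to a vector $\chi(X(\omega,\xi))$ with more than $\gamma k$ faulty nodes.

\smallskip
\noindent\emph{Step 5: Conclusion.}
Let $R\subseteq\R^k$ be the image of $\Gamma_\omega$ under the affine map
\[
  q\mapsto\big(1-\pi(q)_{e_v}\big)_{v\in[k]}.
\]
By~\eqref{eq:complete}, $R$ contains $\STAB(H_k)$. Since $Q$ has no hidden vertices, $\pi$ maps each vertex of $\Gamma_\omega$ to a vertex $\chi(X(\omega,\xi))$ of $P_\omega$. The corresponding point of $R$ is the incidence vector of the nodes that are on or faulty in $\xi$. By~\eqref{eq:stable} and Step~4, this set becomes stable after the removal of at most $\gamma k$ nodes. The face $\Gamma_\omega$ has at most $m$ facets, so Lemma~\ref{lem:additive} yields $m\ge\xc(R)\ge2^{\gamma k}$.
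\end{proof}

\subsection{Consequences}
We first answer the question from the introduction.

\begin{corollary}
\label{cor:matroid}
Let $n=\Theta(k^2)$ be the number of elements of $G_{k,k}$. The transversal matroid polytope $P_{k,k}$ has an extension of size $O(n^{3/2})$ with properties {\upshape(i)} and {\upshape(ii)}, and an extension of polynomial size with property {\upshape(iii)}. The least size of a vertex-bijective extension of $P_{k,k}$ and the number $\xcs(P_{k,k})$ are both $2^{\Theta(\sqrt n)}$.
\end{corollary}

\begin{proof}
The upper bounds are Propositions~\ref{prop:matchings}, \ref{prop:circuits} and~\ref{prop:program}. The lower bound is Theorem~\ref{thm:main}.
\end{proof}

\noindent
By varying $k$ and $t$ we obtain a trade-off for a single polytope.

\begin{theorem}
\label{thm:tradeoff}
There is a constant $c'>0$ such that, for all $n\ge2$, every extension of $U_n$ without hidden vertices, of size $m$ and ambiguity $a$, satisfies
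\[
  \log m\cdot\log(am)\ge c'n.
\]
In particular, $\xcs(U_n)\ge2^{\Omega(\sqrt n)}$, and every such extension of polynomial size has ambiguity $2^{\Omega(n/\log n)}$.
\end{theorem}

\begin{proof}
Put $t:=\lfloor(\log m)/c\rfloor+1$ and $k:=k_0+t+\lceil\log a\rceil$. Then $a<2^k$ and $m<2^{c\min\{k,t\}}$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:face}, no face of $U_n$ is affinely isomorphic to $P_{k,t}$. Lemma~\ref{lem:embed} therefore gives $n=O(kt)$. Since $m\ge2$, we have $t=O(\log m)$ and $k=O(\log(am))$.
\end{proof}

\noindent
Finally, let $\down_j$ be the map that sets the $j$th coordinate to zero. By \cite[Theorem~2.9]{OVW}, passing from a $0/1$-polytope $P$ to $\conv(P\cup\down_j(P))$ increases $\xcs$ by at most two, provided that $\down_j$ is injective on the vertices of $P$. Without this hypothesis the increase can be exponential.

\begin{corollary}
\label{cor:down}
For all sufficiently large $n$ there are a $0/1$-polytope $P\subseteq\R^{n\times n}$ and a coordinate $j$ such that
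\[
  \xcs\big(\conv(P\cup\down_j(P))\big)\ge\xcs(P)+2^{\Omega(\sqrt n)}.
\]
\end{corollary}

\begin{proof}
Start with the convex hull of the complements of the $n\times n$ permutation matrices. It has at most $n^2$ facets. Applying the operation once to each coordinate produces the convex hull of the complements of all graphs that contain a perfect matching, which is affinely isomorphic to $U_n$. By Theorem~\ref{thm:tradeoff}, one of these $n^2$ steps increases $\xcs$ by at least $(2^{\Omega(\sqrt n)}-n^2)/n^2$.
\end{proof}

\section{Outlook}

\noindent
Up to dimension four, the uniqueness of lifts costs nothing~\cite{OVW}. We have seen that in general it can cost an exponential factor, even when a bipartite matching polytope provides a small extension with the other two properties. We do not know the smallest dimension in which it has a cost.

The small extensions that we started from are highly ambiguous, and our argument depends on this. It would be interesting to know whether ambiguity two can already be superpolynomially more economical than ambiguity one. A natural test is the union of two overlapping $0/1$-polytopes $P_1$ and $P_2$, which is excluded in \cite[Theorem~2.4]{OVW}: is $\xcs(\conv(P_1\cup P_2))$ bounded by a polynomial in $\xcs(P_1)+\xcs(P_2)$ and the dimension?

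The exponent in Corollary~\ref{cor:matroid} is exact for our matroids, but other transversal matroids, or $U_n$ itself, may require more. For extensions of $U_n$ of polynomial size without hidden vertices, the logarithm of the least ambiguity is now known to lie between $\Omega(n/\log n)$ and $O(n\log n)$. We also do not know whether the spanning tree polytope has a vertex-bijective extension of polynomial size.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{prop:program}}
\label{proof:program}
For a set $X$ of elements, let $X_v$ be its part in the gadget of $v$. Let $\varepsilon_v:=1$ if $X_v$ contains a switch or a leg element, and $\varepsilon_v:=0$ otherwise. Put
\[
  \delta_v:=\max\{0,|X_v|-DM-\varepsilon_v\}.
\]
We claim that $X$ is independent if and only if
\begin{enumerate}
\item[(a)] in each gadget, the number of selected switches and full legs together is at most one, and
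\item[(b)] one can choose $\delta_v$ ports of each $v$ so that no port is chosen twice.
\end{enumerate}
Condition (a) is necessary because there is only one hub. Condition (b) is necessary because $X_v$ can use at most $DM+\varepsilon_v$ slots other than ports. Conversely, under (a) the switch and the leg elements in $X_v$ can be matched inside the gadget, using the hub whenever $\varepsilon_v=1$. The ballast then takes free leg slots as long as possible. Exactly $\delta_v$ ballast elements remain, and they take the ports from (b).

Now read the elements gadget by gadget and leg by leg, deciding for each whether it belongs to $X$. To test (a) and (b), it suffices to remember the current position, the values $\delta_v\in\{0,\dots,D\}$ of the completed gadgets, the numbers of selected elements in the current gadget and in the current leg, and two bits that record $\varepsilon_v$ and whether the hub is already needed. We reject as soon as (a) fails or some $\delta_v$ exceeds $D$, and we test (b) at the end.

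These states form an acyclic digraph with at most $(D+1)^k(kt)^{O(1)}$ arcs. Since the procedure is deterministic, its source--sink paths correspond bijectively to the independent sets. The polytope of unit flows in this digraph has at most one facet per arc, and its vertices are the incidence vectors of these paths. Mapping a flow to the vector whose entry $x_e$ is the total flow on the arcs that select $e$ makes it a nice $0/1$-extension of $P_{k,t}$.\qed

\end{document}
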